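# Tighter Pit Limits and Production Cuts for Open Pit Mine Scheduling: A Supermodular Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed-integer models of open pit production scheduling rely on the ultimate pit limit to discard blocks and on production cuts to tighten the linear programming relaxation. We strengthen the theorems of Rivera Letelier et al. (2020) on both subjects. For nonnegative side constraints, we identify a canonical pit that lies inside the ultimate pit and contains every minimal optimal schedule. It equals the pit of every such schedule when clusters are mined whole, the constraints are stationary, and there are at least as many periods as clusters. We then attach to each chain of clusters a polynomially separable family of cuts. Applied to the appropriate time window, it implies the variable-right-hand-side and hourglass cuts of that chain. Suppose that the clusters are partitioned into $m$ chains, or phases, and that the side constraints are laminar tonnage limits. If each limit concerns one phase, the cuts describe the convex hull, with or without partial extraction. If phases share upper limits, the cuts yield in polynomial time a bound and a pit that lie between the exact ones for the given mine and for the same mine with $m$ times the capacity. With partial extraction, optimizing an arbitrary linear function is NP-hard already for two phases that share a limit.

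**Keywords:** open pit mining • production scheduling • ultimate pit • cutting planes • supermodularity

## 1. Introduction

A strategic mine plan decides which parts of a deposit to dig, in which year, and where to send the material. The deposit is represented by blocks, which are grouped into clusters that are mined together. Wall slopes order the clusters, equipment and plants limit the yearly tonnages, and the goal is to maximize net present value.

Rivera Letelier et al. (2020) solve industrial instances of this problem to near optimality. Two kinds of structural result support their method. Their Theorem 1 confines minimal optimal schedules to the ultimate pit, provided that the side constraints are nonnegative. Their Theorems 7 and 8 establish the variable-right-hand-side (VRHS) and hourglass cuts, which combine precedences with plant capacities.

Both leave room for improvement. The ultimate pit ignores capacities and discounting, so it keeps ore that can never be reached at a profit. The cuts come with no guarantee on the resulting bound. On a three-block instance given in Section 7, no schedule makes money, yet the ultimate pit is the whole deposit and the bound remains positive after all of their cuts are added.

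In this article, we show that the value of a production plan is a supermodular function of the progress made along any one chain of clusters, once the remaining clusters are suitably relaxed. This gives stronger cuts, with a guarantee on their strength, and the cuts in turn give a smaller pit.

## 2. Formulating the Scheduling Problem

### 2.1. Definitions and Notation

Let $\mathcal B$ be the set of blocks, $\mathcal D$ the set of destinations, and $\mathcal T=\{1,\dots,T\}$ the set of periods. Block $b$ weighs $q_b>0$, and $q(S)$ is the weight of a set $S$. The blocks are partitioned into a set $\mathcal C$ of clusters, and $c(b)$ is the cluster of $b$. A strict partial order $\prec$ is given on $\mathcal C$, where $c'\prec c$ means that $c'$ precedes $c$. A *pit* is a set of clusters closed under predecessors. All data are rational.

Variable $y_{b,d,t}$ is the fraction of $b$ sent to $d$ in period $t$. Variable $w_{c,t}$ is the fraction of $c$ extracted by the end of period $t$, with $w_{c,0}=0$. Binary *indicators* $s_{c,t}$ and $f_{c,t}$ record that $c$ has been started and finished, and they vanish for $t=0$. For a discount rate $r>0$, we maximize $\sum_{b,d,t}(1+r)^{-t}p_{b,d}\,y_{b,d,t}$ subject to

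$$\sum_{d}y_{b,d,t}=w_{c(b),t}-w_{c(b),t-1},\qquad y\ge 0,\tag{1}$$

$$0\le f_{c,t}\le w_{c,t}\le s_{c,t}\le 1,\tag{2}$$

$$f_{c,t}\le s_{c,t},\quad s_{c,t-1}\le s_{c,t},\quad f_{c,t-1}\le f_{c,t},\quad s_{c,t}\le f_{c',t}\ \ (c'\prec c),\tag{3}$$

$$Gy\le g.\tag{4}$$

This is the precedence-constrained production scheduling problem with clusters under *partial integrality* (PCPSP-P): a cluster may be spread over several periods, but its successors must wait until it is finished. Under *full integrality* (PCPSP-F), we identify $s_{c,t}$ with $f_{c,t}$, so that $w$ is binary. Results that name neither variant hold for both.

A *schedule* is a solution of (1)–(3) with binary indicators. It is *feasible* if it also satisfies (4). A *packing instance* has $G\ge0$ and $g\ge0$. An optimal $y$ is *minimal* if no other optimal $y'$ satisfies $y'\le y$. One is obtained by minimizing $\sum y_{b,d,t}$ over the optimal solutions.

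For $\xi\in[0,1]^N$ and $\theta\in(0,1]$, let $\xi[\theta]$ be the binary vector with ones where $\xi_j\ge\theta$. Then $\xi=\int_0^1\xi[\theta]\,d\theta$. All our integrals over $\theta$ are finite weighted sums, and an integral of sets is the corresponding Minkowski sum.

### 2.2. Tonnage Constraints and Phases

Among the rows of (4), we single out the *tonnage constraints*

$$L_{F,t}\le\sum_{(b,d)\in F}q_b\,y_{b,d,t}\le U_{F,t}\qquad\forall F\in\mathcal L,\ t\in\mathcal T.\tag{5}$$

Here $0\le L_{F,t}\le U_{F,t}$, and $\mathcal L$ is a *laminar* family of subsets of $\mathcal B\times\mathcal D$, meaning that any two members are disjoint or nested. The middle term is the *load* of $F$. The sets $\mathcal B\times\mathcal D$ and $\mathcal B\times\{d\}$ give mining limits, plant limits, and minimum production requirements. In a packing instance we take $L=0$.

We fix a partition of $\mathcal C$ into chains $K_1,\dots,K_m$ of the order $\prec$, which we call *phases*. In a bench-phase model, these are the usual pushbacks, each mined from the top down. Precedences between phases are arbitrary. A tonnage constraint is *local* if all of its blocks belong to one phase.

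## 3. Earlier Methodological Work and Our Contributions

The closest earlier results are the following.

- Caccetta and Hill (2003) show that the ultimate pit of Lerchs and Grossmann (1965) contains an optimal schedule. Rivera Letelier et al. (2020) extend this to clusters, several destinations, and partial integrality. Saleki et al. (2019) compare discounted and undiscounted pits, and Hill et al. (2022) give size reductions for underground mines.
- Bley et al. (2010) and Espinoza et al. (2015) derive cuts from precedence-constrained knapsack relaxations. Rivera Letelier et al. (2020) introduce production cuts, which take destinations into account.
- The single-phase problem with mining and plant limits is the model of Lane (1964) without its refining limit and fixed costs. Goycoolea et al. (2021) solve Lane's problem by convex mixed-integer programming.
- Under full integrality and per-period constraints, dynamic programming over pits takes polynomial time when $m$ is fixed. Catalán and Canut-de-Bon (2026) give a stochastic result of this kind. Carrasco et al. (2022) give an approximation guarantee for a related project scheduling problem with nonnegative profits.

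Our contributions are a sharper pit theorem (Theorem 1) and stronger production cuts (Theorems 2–4). When all side constraints are local tonnage constraints, the cuts give the convex hull and a polynomial algorithm for any $m$ (Theorem 5). For partial integrality, we know of no earlier result of either kind, even for $m=1$. Theorem 6 marks the limit of this exactness.

Several of our tools are classical. Discarding an unprofitable tail is the argument of Caccetta and Hill (2003). Greedy inequalities and level-set extensions are due to Edmonds (1970) and Lovász (1983), and Wolsey (1989) uses submodularity to derive cuts for fixed-charge networks. Substitution properties of flows go back to Shapley (1962) and Gale and Politof (1981). Optimizing out continuous variables over a lattice follows Topkis (1978), and rounding with a common threshold appears in Bertsimas et al. (1999). The new ingredient is a scheduling relaxation to which these tools apply across all periods at once (Lemma 2).

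Our results are theoretical. The polynomial optimization algorithms use the ellipsoid method, and we report no computational study.

## 4. Preprocessing

In this section, we consider packing instances. Put $\bar p_c=\sum_{b\in c}\max_d p_{b,d}$, and let $P^{\text{U-PIT}}$ be the smallest pit maximizing $\sum_{c\in P}\bar p_c$. Let $P^{OPT}$ be the set of clusters extracted, at least in part, by a minimal optimal solution. Theorem 1 of Rivera Letelier et al. (2020) states that $P^{OPT}\subseteq P^{\text{U-PIT}}$.

For $Z\subseteq\mathcal C$, the *subinstance on $Z$* keeps the clusters of $Z$, the order among them, their columns of $G$, and all of $g$. We call a pit $P$ *exhaustive* if the subinstance on $\mathcal C\setminus P$ has optimal value zero. In other words, nothing would be worth mining even if $P$ had been removed for free. The *$m$-fold instance* keeps only the side constraints (5) and multiplies their upper limits by $m$.

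**Theorem 1.** *Consider a packing instance.*

*(a) There is a unique smallest exhaustive pit $P^*$, and every minimal optimal solution satisfies*
$$P^{OPT}\subseteq P^*\subseteq P^{\text{U-PIT}}.$$

*(b) Assume full integrality and $T\ge|\mathcal C|$. Assume also that (4) is stationary, that is, it imposes the same system on each period separately. Then $P^{OPT}=P^*$ for every minimal optimal solution.*

*(c) Let $P^*_m$ be the smallest exhaustive pit of the $m$-fold instance. One can compute in polynomial time a pit $P^{\mathcal Q}$ with*
$$P^*\subseteq P^{\mathcal Q}\subseteq P^*_m\subseteq P^{\text{U-PIT}}.$$
*If all side constraints are local tonnage constraints, then $P^{\mathcal Q}=P^*$.*

Part (b) shows that, under its hypotheses, no smaller pit is valid. Part (c) needs the new cuts and is proved in Section 6.2. We first give a lemma that applies to relaxations as well as to the problem itself.

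Suppose that each $Z\subseteq\mathcal C$ is assigned a compact set $\mathcal X(Z)$ of nonnegative vectors $y$ indexed by the blocks of $Z$, with $0\in\mathcal X(Z)$. We call $\mathcal X$ *hereditary* if the following hold for all $Z\subseteq Z'$:

- (H1) Restricting a point of $\mathcal X(Z')$ to $Z$ gives a point of $\mathcal X(Z)$.
- (H2) If $Z$ is a pit of $Z'$, padding a point of $\mathcal X(Z)$ with zeros gives a point of $\mathcal X(Z')$.

A pit $P$ is *exhaustive for $\mathcal X$* if no point of $\mathcal X(\mathcal C\setminus P)$ has positive value.

**Lemma 1.** *A hereditary family has a unique smallest exhaustive pit $\hat P$. For each pit $P\subseteq\hat P$, every minimal optimal point of $\mathcal X(\mathcal C\setminus P)$ vanishes outside $\hat P$. Computing at most $|\mathcal C|+1$ such points suffices to find $\hat P$.*

**Proof.** The pit $\mathcal C$ is exhaustive. Let $P_1$ and $P_2$ be exhaustive, and take $y\in\mathcal X(\mathcal C\setminus(P_1\cap P_2))$. By (H1), the part of $y$ on $\mathcal C\setminus P_1$ has nonpositive value. The rest lies on $P_1\setminus P_2$, which is a pit of $\mathcal C\setminus P_2$. By (H1) and (H2), its value is also nonpositive. Thus $P_1\cap P_2$ is exhaustive, and $\hat P$ exists.

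Let $y$ be minimal optimal in $\mathcal X(\mathcal C\setminus P)$. Its part outside $\hat P$ has nonpositive value by (H1). Replacing that part by zero keeps $y$ in the set, by (H1) and (H2). Minimality forces the part to be zero.

To find $\hat P$, start with $P=\emptyset$ and compute a minimal optimal $y$. If its value is zero, then $P$ is exhaustive and equals $\hat P$. Otherwise, add the clusters used by $y$ and their predecessors to $P$, and repeat. The pit grows at each step and stays inside $\hat P$. □

**Proof of Theorem 1(a) and (b).** Because $G\ge0$ and $g\ge0$, the feasible sets of the subinstances form a hereditary family. Lemma 1 gives $P^*$ and $P^{OPT}\subseteq P^*$.

Take a schedule on $\mathcal C\setminus P^{\text{U-PIT}}$, and extend $w_{\cdot,t}$ by ones on $P^{\text{U-PIT}}$. Every level set of the extended vector is a pit containing $P^{\text{U-PIT}}$. Hence $A_t:=\sum_{c\notin P^{\text{U-PIT}}}\bar p_cw_{c,t}\le0$. Let $\gamma_t=(1+r)^{-t}$ for $t\le T$, $\gamma_{T+1}=0$, and $A_0=0$. The value of the schedule is at most
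$$\sum_{t=1}^T\gamma_t(A_t-A_{t-1})=\sum_{t=1}^T(\gamma_t-\gamma_{t+1})A_t\le0 .$$
So $P^{\text{U-PIT}}$ is exhaustive, which proves (a).

For (b), note that a minimal optimal solution of any subinstance has no idle period before an active one. Otherwise, the part after the idle period would have positive value, by minimality, and moving it one period earlier would improve the solution. Each active period extracts a whole cluster, so the solution ends by period $|P^{OPT}|$.

Suppose that $P^{OPT}$ is not exhaustive. By the same argument, the subinstance on $\mathcal C\setminus P^{OPT}$ has a solution of positive value that lasts at most $|\mathcal C|-|P^{OPT}|$ periods. Appending it to our solution is feasible and increases the value, a contradiction. Hence $P^*\subseteq P^{OPT}$. □

## 5. Cutting Planes

### 5.1. Production Cuts in a Simplified Case

We begin with a case in which the new cuts have a closed form. Assume full integrality and a total order on the clusters. There are two destinations, a mill and a dump, and the only side constraints are $\sum_bq_by^{\rm mill}_{b,t}\le U_t$.

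Given $S\subseteq\mathcal B$, lay its blocks along $[0,q(S)]$ in the order of their clusters, giving $b$ an interval of length $q_b$. Set $w_t(z)=w_{c(b),t}$ when $z$ lies in the interval of $b$. If two points at distance $U_t$ are both mined in period $t$, the mill cannot take any more than the material between them. This suggests the *shift cut*

$$\sum_{b\in S}q_b\,y^{\rm dump}_{b,t}\ \ge\ \int_{U_t}^{q(S)}\big(w_t(z)-w_{t-1}(z-U_t)\big)^+dz,\tag{6}$$

where the integral is zero if $q(S)\le U_t$. The right-hand side is a maximum of finitely many linear functions of $w$.

**Theorem 2.** *In this simplified case, (1)–(3) and the shift cuts describe the convex hull of the feasible schedules.*

**Proof.** Take a point satisfying (1)–(3), and let $I_t(\theta)$ be the set of blocks that $w[\theta]$ extracts in period $t$. The functions $w_{t-1}(\cdot)$ and $w_t(\cdot)$ are nonincreasing, so $S\cap I_t(\theta)$ occupies an interval. Both $z-U_t$ and $z$ lie in this interval exactly when $w_{t-1}(z-U_t)<\theta\le w_t(z)$. Therefore, the integral in (6) equals $\int_0^1(q(S\cap I_t(\theta))-U_t)^+d\theta$. By (1), inequality (6) is then equivalent to

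$$\sum_{b\in S}q_b\,y^{\rm mill}_{b,t}\le\int_0^1\min\{U_t,\ q(S\cap I_t(\theta))\}\,d\theta.\tag{7}$$

Feasible schedules satisfy (7), and (6) defines a convex set, so (6) holds on the hull.

Conversely, let the distinct vectors $w[\theta]$ have weights $\lambda_i$, and let $I_i$ be the blocks that the $i$th one extracts in period $t$. Build a network with a node for each block and for each $i$. It has arcs from the source to $b$ with capacity $q_by^{\rm mill}_{b,t}$, from $b\in I_i$ to $i$ with capacity $\lambda_iq_b$, and from $i$ to the sink with capacity $\lambda_iU_t$. By the max-flow min-cut theorem, (7) for all $S$ says that the source arcs can be saturated. Dividing the flows into $i$ by $\lambda_i$ gives a feasible mill feed for the $i$th vector. Doing this in every period writes the point as a convex combination of feasible schedules. □

### 5.2. Spine Cuts

We now return to an arbitrary instance. Fix a chain $K\subseteq\mathcal C$, possibly empty, which we call the *spine*. Let $\xi$ list the $N$ indicators of the clusters of $K$. Let $\Xi$ be the set of binary vectors $\xi$ that satisfy (3) on $K$. It is closed under the componentwise minimum $\wedge$ and maximum $\vee$.

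Given $\xi\in\Xi$ and $t\ge1$, we say that a block $b\in\mathcal B$ is

- *blocked at $t$* if $f_{c,t}=0$ for some $c\in K$ with $c\prec c(b)$, or if $c(b)\in K$ and $s_{c(b),t}=0$;
- *cleared at $t$* if $s_{c,t}=1$ for some $c\in K$ with $c(b)\prec c$, or if $c(b)\in K$ and $f_{c(b),t}=1$.

At time $0$, all blocks are blocked and none is cleared. By (3), no block is both blocked and cleared. Increasing $t$ or $\xi$ can only shrink the blocked set and enlarge the cleared set.

Introduce variables $u_{b,t}$ and $v_{b,t}$ for the fractions of $b$ mined before and after period $t$, where "after" includes "never." Let $Y(\xi)$ be the polytope of vectors $\zeta=(w,u,y,v,e)$, with $w$ indexed by $K$ only, such that for all $b$, $F$, and $t$,

$$u_{b,t}+\sum_dy_{b,d,t}+v_{b,t}=1,\qquad u,y,v\ge0,\tag{8}$$

$$\begin{aligned}u_{b,t}&=0&&\text{if $b$ is blocked at $t-1$},\\ v_{b,t}&=0&&\text{if $b$ is cleared at $t$},\\ y_{b,d,t}&=0\ \ \forall d&&\text{if $b$ is blocked at $t$ or cleared at $t-1$},\end{aligned}\tag{9}$$

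$$u_{b,t}=w_{c(b),t-1},\quad v_{b,t}=1-w_{c(b),t}\qquad\text{if }c(b)\in K,\tag{10}$$

$$L_{F,t}-e_{F,t}\le\sum_{(b,d)\in F}q_by_{b,d,t}\le U_{F,t}+e_{F,t},\qquad0\le e_{F,t}\le M.\tag{11}$$

Here $M$ is $q(\mathcal B)$ plus the largest lower limit. Blocks off the spine consume capacity, but their variables in different periods are not linked.

The slack $e$ makes $Y(\xi)$ nonempty: set $e=M$ and mine each block in the first period at which it is cleared. Observe also that (8) and (9) imply

$$v_{b,t}=1\ \text{ if $b$ is blocked at $t$},\qquad u_{b,t}=1\ \text{ if $b$ is cleared at $t-1$}.\tag{12}$$

In particular, (1) and (2) hold on $K$.

To a point satisfying (1)–(3), we associate the vector $\zeta(w,y)$ given by $u_{b,t}=w_{c(b),t-1}$, $v_{b,t}=1-w_{c(b),t}$, and $e=0$. For a feasible schedule, $\zeta(w,y)\in Y(\xi)$.

**Lemma 2.** *For $\zeta\in Y(\xi)$ and $\zeta'\in Y(\xi')$, there exist $\zeta^-\in Y(\xi\wedge\xi')$ and $\zeta^+\in Y(\xi\vee\xi')$ with $\zeta^-+\zeta^+=\zeta+\zeta'$.*

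**Proof.** Define the *front* of a point at time $t$ by listing $s_{c,t},w_{c,t},f_{c,t}$ for the clusters of $K$ in order. This list is nonincreasing and has at most one fractional entry. Thus, any two fronts are comparable componentwise. Set $w^-=w\wedge w'$ and $w^+=w\vee w'$. At each time, $\zeta^-$ then has the smaller front and $\zeta^+$ the larger.

The constraints on the remaining variables of period $t$ depend only on the fronts at $t-1$ and $t$. We therefore treat each period separately and drop the index $t$ from these variables. If the same point has the weakly smaller front at both times, we copy its variables to $\zeta^-$ and those of the other point to $\zeta^+$. Otherwise, we can name the points $O$ (outer) and $I$ (inner) so that their fronts satisfy
$$O_{t-1}\le I_{t-1}\le I_t\le O_t .$$
The fronts of $\zeta^-$ are then $O_{t-1}$ and $I_t$, and those of $\zeta^+$ are $I_{t-1}$ and $O_t$.

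Form a network whose nodes are the blocks, the members of $\mathcal L$, and a root. Block $b$ supplies $q_b$. It has a *$u$-arc* and a *$v$-arc* to the root, carrying $q_bu_b$ and $q_bv_b$. For each $d$, it has an arc carrying $q_by_{b,d}$ to the smallest member of $\mathcal L$ containing $(b,d)$. Each $F$ sends its load to the smallest member strictly containing it. Whenever no such member exists, the arc goes to the root.

Both points define flows with the same supplies, so $O-I$ is a circulation. Decompose it into simple cycles that traverse an arc forward only where $O-I$ is positive, and backward only where it is negative. Let $\Delta$ be the sum of the cycles that leave the root along a $u$-arc, and take the flows
$$\zeta^-=I+\Delta,\qquad\zeta^+=O-\Delta .$$

On every arc, both new flows lie between $I$ and $O$. Hence (8) holds, and a variable that vanishes in both $I$ and $O$ still vanishes. The two new loads of $F$ are complementary convex combinations of the old ones. Taking the same combinations of the slacks gives (11) and preserves their sum.

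A cycle that uses a $u$-arc or a $v$-arc backward leaves the root along that arc, and a simple cycle leaves the root at most once. This gives two rules:

- (i) If $u^O_b\le u^I_b$, then $u^-_b=u^O_b$ and $u^+_b=u^I_b$.
- (ii) If $v^O_b\le v^I_b$, then $v^-_b=v^I_b$ and $v^+_b=v^O_b$.

Both rules apply to every block of the spine, which proves (10). The table checks the eight cases of (9), using (12) in the third and last rows.

| Point | Status of $b$ | Reason |
|---|---|---|
| $\zeta^-$ | blocked under $O_{t-1}$ | $u^O_b=0$, so $u^-_b=0$ by (i) |
| $\zeta^-$ | cleared under $I_t$ | $v^I_b=v^O_b=0$ |
| $\zeta^-$ | blocked under $I_t$ | $v^I_b=1$, so $v^-_b=1$ by (ii) |
| $\zeta^-$ | cleared under $O_{t-1}$ | $y^I_{b,d}=y^O_{b,d}=0$ |
| $\zeta^+$ | blocked under $I_{t-1}$ | $u^I_b=u^O_b=0$ |
| $\zeta^+$ | cleared under $O_t$ | $v^O_b=0$, so $v^+_b=0$ by (ii) |
| $\zeta^+$ | blocked under $O_t$ | $y^I_{b,d}=y^O_{b,d}=0$ |
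| $\zeta^+$ | cleared under $I_{t-1}$ | $u^I_b=1$, so $u^+_b=1$ by (i) |

This completes the proof. □

For a vector $\pi$, let $h_\pi(\xi)=\max\{\pi\cdot\zeta:\zeta\in Y(\xi)\}$. Lemma 2 shows that $h_\pi$ is supermodular:
$$h_\pi(\xi)+h_\pi(\xi')\le h_\pi(\xi\wedge\xi')+h_\pi(\xi\vee\xi').$$

A *staircase* is a sequence $0=\xi^0\le\xi^1\le\dots\le\xi^N=\mathbf 1$ in $\Xi$ whose $i$th step raises one coordinate $j(i)$. The inequalities (3) define a partial order on the coordinates, so every increasing sequence in $\Xi$ extends to a staircase. Each $\pi$ and each staircase define a *spine cut*:

$$\pi\cdot\zeta(w,y)\ \le\ h_\pi(\xi^0)+\sum_{i=1}^N\big(h_\pi(\xi^i)-h_\pi(\xi^{i-1})\big)\,\xi_{j(i)}.\tag{13}$$

**Theorem 3.** *For every instance and every spine $K$, the spine cuts are valid. A point satisfying (1)–(3) satisfies all spine cuts of $K$ if and only if*

$$\zeta(w,y)\in\int_0^1Y(\xi[\theta])\,d\theta.\tag{14}$$

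*In polynomial time, one can find either a representation (14) or a violated spine cut.*

**Proof.** Let $\ell(\xi)$ be the right-hand side of (13). For $\xi\in\Xi$,
$$h_\pi(\xi)-h_\pi(0)=\sum_{i=1}^N\big(h_\pi(\xi\wedge\xi^i)-h_\pi(\xi\wedge\xi^{i-1})\big).$$
The $i$th term vanishes if $\xi_{j(i)}=0$. Otherwise, supermodularity applied to $\xi\wedge\xi^i$ and $\xi^{i-1}$ bounds it by $h_\pi(\xi^i)-h_\pi(\xi^{i-1})$. Hence $h_\pi\le\ell$ on $\Xi$, and $\pi\cdot\zeta\le\ell(\xi)$ holds on
$$\mathcal H_K=\operatorname{conv}\{(\xi,\zeta):\xi\in\Xi,\ \zeta\in Y(\xi)\}.$$
This proves validity. It also shows that (14) implies all the cuts.

For the converse, note that the vectors $\xi[\theta]$ lie in $\Xi$ and are nested. Choose a staircase containing them. The affine function $\ell$ agrees with $h_\pi$ on this staircase, so $\ell(\xi)=\int_0^1h_\pi(\xi[\theta])\,d\theta$. As a function of $\pi$, this is the support function of the polytope in (14). Therefore, the cuts of this one staircase imply (14).

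That polytope is a weighted sum of at most $N+1$ explicitly given polytopes. Minimizing the $\ell_1$ distance from $\zeta(w,y)$ to it is a linear program of polynomial size. Distance zero gives the representation. Otherwise, a dual solution gives a separating $\pi$, and $N+1$ further linear programs give the coefficients of (13). □

Because $\zeta(w,y)$ has $e=0$, so does every point of positive weight in a representation (14). We use this below without further comment.

### 5.3. The VRHS and Hourglass Cuts

We now recall Theorems 7 and 8 of Rivera Letelier et al. (2020). Fix a period $t$ and a destination $d$ with $\mathcal B\times\{d\}\in\mathcal L$. Write $U$ for its upper limit and $y_b$ for $y_{b,d,t}$. Let $R(c)$ be the set of blocks in $c$ or in its successors.

For $c_1\prec\dots\prec c_n$, let $\delta_k=q(R(c_k)\setminus R(c_{k+1}))$ for $k<n$, and suppose that $\delta_n:=U-\sum_{k<n}\delta_k>0$. The VRHS cut is

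$$\sum_{b\in R(c_1)}\alpha_bq_by_b\le\sum_{k=1}^n\delta_kw_{c_k,t}.\tag{15}$$

Here $\alpha_b=1$ outside $c_n$ and $\alpha_b\in[0,1]$ in $c_n$. Partial integrality also requires $\sum_{b\in c_n}\alpha_bq_b\le\delta_n$.

For a cluster $\bar c$ and a set $S$ of blocks in its predecessors with $q(S)\ge U$, the hourglass cut is

$$\big(q(S\cup\bar c)-U\big)w_{\bar c,t}+\sum_{b\in R(\bar c)\setminus\bar c}q_by_b\le\sum_{b\in S\cup\bar c}q_b\big(w_{c(b),t}-y_b\big).\tag{16}$$

Its version for a window $[t_1,t]$ replaces $y_b$ and $U$ by their sums over the window.

To treat windows, we define the *window instance*. It merges the periods before $t_1$ into one period with no side constraints, merges $t_1,\dots,t$ into one period with summed tonnage limits, and drops the later periods. Feasible schedules map linearly to feasible schedules of this instance, so its spine cuts are valid for the original one.

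**Theorem 4.** *Together with (1)–(3), the spine cuts of $K$ imply (15) whenever $c_1,\dots,c_n\in K$, and they imply (16) whenever $\bar c\in K$. The spine cuts of $K$ in the window instance imply the window version of (16).*

**Proof.** By (14), it suffices to check each inequality at points of $Y(\xi)$ with $e=0$, reading $w_{c(b),t}$ as $1-v_{b,t}$.

Consider (15). If $w_{c_n,t}=1$, then every $w_{c_k,t}=1$, and (15) follows from the plant limit. Suppose that $w_{c_n,t}<1$. For $k<n$, every $b\in R(c_k)$ satisfies $y_b\le w_{c_k,t}$. This follows from (10) if $b\in c_k$, and otherwise $b$ is blocked unless $w_{c_k,t}=1$. Thus $R(c_k)\setminus R(c_{k+1})$ contributes at most $\delta_kw_{c_k,t}$. The blocks of $R(c_n)\setminus c_n$ are blocked. Those of $c_n$ contribute nothing under full integrality, and at most $\delta_nw_{c_n,t}$ under partial integrality.

Consider (16). If $w_{\bar c,t}=0$, then $R(\bar c)\setminus\bar c$ is blocked, so the left-hand side is zero. The right-hand side is nonnegative by (8). If $w_{\bar c,t}>0$, then $S$ is cleared, and (16) becomes
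$$\sum_{b\in S\cup R(\bar c)}q_by_b\le q(S)-\big(q(S)-U\big)w_{\bar c,t}.$$
This holds because the right-hand side is at least $U$. Finally, the window version is inequality (16) for the window instance. □

## 6. Strength of the Relaxation

### 6.1. Convex Hulls and a Capacity Guarantee

Let $\mathcal Q$ be the set defined by (1)–(4) and the spine cuts of the phases $K_1,\dots,K_m$. By the proof of Theorem 3, these cuts amount to the conditions $(\xi,\zeta(w,y))\in\mathcal H_{K_i}$.

The vertices of each $\mathcal H_{K_i}$ have polynomial encoding length. Hence $\mathcal Q$ is a polytope defined by inequalities of polynomial encoding length. For such polytopes, polynomial-time separation implies polynomial-time linear optimization (Grötschel et al. 1988, Chapter 6). Theorem 3 therefore lets us optimize over $\mathcal Q$ in polynomial time.

**Theorem 5.** *Every point of $\mathcal Q$ can be written, in polynomial time, as a convex combination of at most $2|\mathcal C|T+1$ schedules. In each of them, all local tonnage constraints hold, and each phase by itself obeys all upper limits in (5). Consequently:*

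*(a) If all side constraints are local tonnage constraints, then $\mathcal Q$ is the convex hull of the feasible schedules, and both PCPSP-F and PCPSP-P can be solved in polynomial time.*

*(b) For a packing instance, let $V$, $V_{\mathcal Q}$, and $V_m$ be the optimal values of the instance, of $\mathcal Q$, and of the $m$-fold instance. Then*
$$V\le V_{\mathcal Q}\le V_m .$$
*A feasible schedule of the $m$-fold instance with value at least $V_{\mathcal Q}$ can be found in polynomial time.*

**Proof.** Apply the same threshold $\theta$ to the indicators of all clusters. The binary vectors $(s[\theta],f[\theta])$ satisfy (3), including the inequalities between different phases. They are nested, so at most $2|\mathcal C|T+1$ of them are distinct.

For each phase $K_i$, Theorem 3 gives points $\zeta^i(\theta)$ in the corresponding polytopes $Y$, with $e=0$ and with average $\zeta(w,y)$. We can take them constant wherever $(s[\theta],f[\theta])$ is constant. Define $(w(\theta),y(\theta))$ by reading the variables of the clusters and blocks of $K_i$ from $\zeta^i(\theta)$, for each $i$.

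Because (1) and (2) hold on each spine, this is a schedule with indicators $(s[\theta],f[\theta])$. These schedules average to the given point. By (11), the blocks of $K_i$ put a load of at most $U_{F,t}$ on each $F$. If $F$ involves only blocks of $K_i$, its whole load is read from $\zeta^i(\theta)$, so both of its limits hold.

Under the hypothesis of (a), all these schedules are feasible. In (b), summing over the phases shows that they are feasible for the $m$-fold instance. In either case, we decompose an optimal point of $\mathcal Q$ and keep the best schedule. □

When $m=1$, every tonnage constraint is local. Part (a) then covers mining limits, plant limits, and minimum production requirements, for any number of destinations and periods. Part (b) allows block values of either sign. It is most informative for bench-phase models, where $m$ is small.

### 6.2. Computing the Pit

**Proof of Theorem 1(c).** Let $\mathcal Q(Z)$ be the projection onto $y$ of the relaxation for the subinstance on $Z$, with phases $K_i\cap Z$. We check that this family is hereditary. Constraints (1)–(4) are preserved by the operations in (H1) and (H2), so only (14) needs attention.

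For (H1), restrict every point in a representation (14). Deleting clusters cannot make a remaining block blocked or cleared, and it can only lower the loads. Since $L=0$, we obtain a representation for the smaller instance.

For (H2), give the new clusters $w=s=f=0$, and give their blocks $u=y=0$ and $v=1$. No new cluster precedes an old one, and none has been started. Thus, the old blocks keep their status and no new block is cleared. The padded points again form a representation.

Let $P^{\mathcal Q}$ be the smallest exhaustive pit of this family. Two linear optimizations give a minimal optimal point, so Lemma 1 computes $P^{\mathcal Q}$ in polynomial time.

Now apply Theorem 5(b) to the subinstances. The inequality $V\le V_{\mathcal Q}$ shows that $P^{\mathcal Q}$ is exhaustive for the original problem, so $P^*\subseteq P^{\mathcal Q}$. The inequality $V_{\mathcal Q}\le V_m$ shows that $P^*_m$ is exhaustive for the relaxation, so $P^{\mathcal Q}\subseteq P^*_m$. Theorem 1(a) for the $m$-fold instance gives $P^*_m\subseteq P^{\text{U-PIT}}$. If all side constraints are local tonnage constraints, Theorem 5(a) shows that the two notions of exhaustiveness coincide. □

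### 6.3. Shared Capacities

Unless P = NP, the polynomially separable hull description of Theorem 5(a) cannot be extended to two phases that share a limit.

**Theorem 6.** *Maximizing an arbitrary linear function of $y$ over the feasible set of PCPSP-P is NP-hard. This holds even with one destination, mining limits only, and an order consisting of one chain and one isolated cluster.*

**Proof.** We reduce from Subset Sum, with positive integers $a_1,\dots,a_n$ and target $A>0$. All clusters are single blocks. The chain is $b_1\prec b_1'\prec\dots\prec b_n\prec b_n'$, where $b_i$ and $b'_i$ weigh $a_i$. The isolated block weighs $2A$. Periods $2i-1$ and $2i$ each have mining limit $2a_i$.

Let $\eta_i$ and $\phi_i$ be the tonnages of $b_i'$ and of the isolated block mined in period $2i-1$. Let $\mu_i$ be the tonnage of $b_i$ mined before that period. We maximize
$$2\sum_i(\eta_i-\mu_i+\phi_i)=\sum_i\phi_i+\sum_i\tau_i,\qquad\text{where }\tau_i=2\eta_i-2\mu_i+\phi_i .$$

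If $\eta_i=0$, then $\tau_i\le\phi_i\le2a_i$. If $\eta_i>0$, then $b_i$ is finished by period $2i-1$. In that case $a_i-\mu_i+\eta_i+\phi_i\le2a_i$, which gives $\tau_i\le2a_i-\phi_i$. Hence the objective is at most $2A+2\sum_ia_i$. Equality requires $\phi_i\in\{0,2a_i\}$ for all $i$ and $\sum_i\phi_i=2A$, and so yields a subset with sum $A$.

Conversely, let $J$ be such a subset. For $i\in J$, set $\phi_i=2a_i$ and mine $b_i$ and $b_i'$ in period $2i$. For $i\notin J$, mine both in period $2i-1$. This schedule attains the bound. □

## 7. A Numerical Illustration

We close with an instance on which both improvements are strict, under either integrality condition. There are three unit blocks $1\prec2\prec3$ and two periods, and $r=1$. The only side constraint is a mill limit of one per period. Mining block 1 costs 2, and mining the others is free. Milling earns $1$, $1$, and $2$ for the three blocks, respectively. Thus $\bar p=(-1,1,2)$, and $P^{\text{U-PIT}}$ is the whole deposit.

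No feasible schedule has positive value. Let $a$ be the tonnage mined in period 1. The table bounds the undiscounted profit in each period.

| Range of $a$ | Period 1 | Period 2 |
|---|---|---|
| $[0,1]$ | $-a$ | $2a$ |
| $[1,2]$ | $-1$ | $2$ |
| $[2,3]$ | $a-3$ | $2(3-a)$ |

In the first row, any profit in period 2 requires finishing block 1, at a cost of $2(1-a)$. The discount factors are $1/2$ and $1/4$, so every row gives a value of at most zero. Hence $P^*=\emptyset$. By Theorems 1(c) and 5(a), $P^{\mathcal Q}=\emptyset$ and $V_{\mathcal Q}=0$.

Now average the following two plans. The first mines all three blocks in period 1 and mills only block 3. The second mills block 1 in period 1 and blocks 2 and 3 in period 2. The average respects the mill limit and has value
$$\tfrac12\cdot\big(-\tfrac12\big)+\tfrac14\cdot\tfrac32=\tfrac18 .$$

Both plans are feasible in period 1, so the average satisfies every VRHS and hourglass cut with $t=1$. For $t=2$, all $w_{c,2}$ equal one, and these cuts follow from the mill limits. The extraction cuts of Rivera Letelier et al. (2020) are vacuous because there is no mining limit.

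All of their cuts together therefore leave a bound of at least $1/8$ on a mine worth zero, whereas the spine cuts close the gap. Under full integrality, the shift cut for $S=\{2,3\}$ and $t=2$ already removes this point, since it requires $y^{\rm dump}_{2,2}+y^{\rm dump}_{3,2}\ge w_{3,2}-w_{2,1}=1/2$.
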